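# Nonholonomic Source Seeking with a Lateral Sensor: Exact Rejection of Torque Disturbances above a Sharp Actuation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle that cannot stop is steered by a bounded yaw torque and carries one scalar sensor on its side. We show that the sensor can be made to converge to the source of an unknown field despite a persistent unknown torque disturbance and a varying speed. The field is $C^3$ and coercive, has a known growth envelope, and has a nondegenerate minimum as its only critical point. The yaw damping is positive, and the speed is Lipschitz and stays between positive bounds. The torque limit must exceed, by some positive margin, the torque that would hold the sensor at rest. We give two sampled-data designs that read only the scalar sensor and use two torque values. Without noise or drift, and with sampling intervals tending to zero, the first converges globally and needs no bounds on the vehicle parameters. Under the same conditions, the second, which is semi-global and uses known bounds, achieves any prescribed decay rate. For a small minimum sampling interval $h_0$, noise bound $\bar\eta$ and drift bound $\bar w$, the second design has error $O(h_0^2+\sqrt{\bar\eta}+\bar w)$ after a time independent of these three quantities. Converse results for constant speed show that this order is optimal, that the torque threshold is sharp, and that the sensor must lie on the lateral axis.

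## 1. Introduction

In source seeking, a vehicle with no position information must find the extremum of a spatial signal from the values it measures along its path. Most designs derive from extremum seeking [2]: they perturb the motion and infer a descent direction from the response. This creates a difficulty in a disturbed environment. The response fades as the vehicle nears the source, but the forces that push the vehicle away do not. This paper asks whether a residual error is therefore unavoidable for a vehicle with inertia, limited torque and positive speed. We take the source to be a minimum.

For kinematic unicycles, the classical schemes tune the forward velocity [3] or the angular velocity [4]. Other approaches use sliding modes [5], line searches [6], or partial scans with noisy readings [7]. Unbiased extremum seeking removes the residual error when both velocities can be assigned [8]. The recent dual-channel design [9] treats nonradial fields and slowly moving sources with semi-global practical guarantees, provided the vehicle can reverse. For a torque-controlled unicycle with a forward sensor, Suttner and Krstić [10] obtained a locally stable averaged orbit around the source.

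General bounded disturbances were studied by Suttner and Dashkovskiy [11], whose error bounds grow with the disturbance and require large, fast dithers. Relay-based extremum seeking reaches a small neighborhood of the optimum for uncertain plants [12]. The integral sliding-mode scheme [13] cancels a disturbance acting on the tuned parameter, but it measures that parameter. We are not aware of a nonholonomic source seeker that rejects arbitrary persistent torque disturbances exactly from the scalar signal alone.

The closest work is that of Wang [1], who mounts the sensor on the side of a constant-speed, torque-controlled vehicle. The sensor can then rest at the source while the vehicle circles it. For radial fields, [1] tunes a torque bias toward the constant that sustains this motion. It proves local practical stability with output feedback, and semi-global practical stability when velocities are also measured. Noise and saturation are left open. We keep the geometry of [1] and use a further property of it: disturbance torques and speed variations act on the sensor through the same channel as the control. The sustaining torque is now an arbitrary function of time. It cannot be learned, but a relay can dominate it if the relay can determine which way the sensor is moving.

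We prove three results. They concern $C^3$ coercive fields with a known growth envelope whose only critical point is a nondegenerate minimum; no symmetry or convexity is needed. For constant speed $v$, damping $d>0$, sensor offset $\rho$, disturbance bound $D$ and torque limit $\bar\tau$, the actuation condition is
$$\bar\tau>dv/\rho+D .$$

1. Under this condition, and without noise or drift, one controller makes the sensor converge to the source from every initial state. It uses no bounds on the vehicle parameters (Theorem 1).
2. Suppose also that bounds on the vehicle, the field and the initial state are known. Without noise or drift, any prescribed decay rate is then achievable. With a small minimum sampling interval $h_0$, noise $\bar\eta$ and drift $\bar w$, the error is $O(h_0^2+\sqrt{\bar\eta}+\bar w)$ after a fixed time. The torque disturbance adds no term to this bound (Theorem 2).
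3. The threshold, the lateral placement and each of the three error terms are necessary (Theorem 3).

The exact convergence statements use sampling intervals that tend to zero.

Dominating a matched disturbance with a relay is the principle of sliding-mode control [14], and $O(h_0^2)$ is the familiar accuracy of sampled second-order sliding modes [15]. Our outer loop is a direct search, in the spirit of [6, 16]. The new steps are a probe whose sign the disturbance cannot reverse, a proof that the turning of the vehicle prevents long runs of uninformative probes, and a sequence of maneuvers that shrinks the error in a finite total time.

Section 2 fixes the class of controllers, and Section 3 states the problem. Section 4 contains the designs and their analysis. Section 5 proves the converse results, and Section 6 concludes.

## 2. Sampled-Data Controllers

**Definition 1.** A *sampled-data controller* reads the scalar output at an increasing sequence of instants tending to infinity. The readings taken so far determine the next instant and the torque up to that instant. The controller is *two-valued* if the torque is piecewise constant with values $\pm\bar\tau$. It has *spacing* $h_0\ge0$ if consecutive readings are at least $h_0$ apart.

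Solutions are understood in the Carathéodory sense, and relations involving derivatives hold almost everywhere. We set $\operatorname{sgn}0:=1$. For a function $\varphi$ with Lipschitz derivative, we will use the identity
$$\varphi(t-s)-2\varphi(t)+\varphi(t+s)=\int_{-s}^{s}(s-|\xi|)\,\ddot\varphi(t+\xi)\,{\rm d}\xi. \tag{1}$$
The weight in (1) is nonnegative and has total mass $s^2$.

## 3. Problem Statement

Let $q\in\mathbb R^2$ be the vehicle center and $\theta$ its heading. Write $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. The model is
$$\dot q=v(t)e+w(t),\qquad \dot\theta=\omega,\qquad J\dot\omega=-d\omega+\tau+\Delta(t),\qquad |\tau|\le\bar\tau. \tag{2}$$
The torque disturbance $\Delta$ and the drift $w$ are measurable. The sensor position and the only available measurement are
$$p=q+\rho e^\perp,\qquad y=\Phi(p)+\eta(t).$$
The noise and the drift satisfy $|\eta|\le\bar\eta$ and $|w|\le\bar w\le1$. The vehicle of [1] has constant $v$, no torque limit, and $\Delta=w=\eta=0$.

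As in [1], put $r:=v-\rho\omega$. With $\alpha:=d/J$,
$$\dot p=re+w,\qquad \dot r=-\alpha r+\frac{\rho}{J}\big(\mu^\star(t)-\tau\big),\qquad \mu^\star:=\frac{dv+J\dot v}{\rho}-\Delta. \tag{3}$$
Thus $r$ is the signed speed of the sensor, and $\mu^\star(t)$ is the unknown torque that would keep $r$ at zero.

**Assumption 1.** The constants $J,d,\rho$ are positive. The speed $v$ is Lipschitz, bounded, and bounded below by a positive constant. Moreover, $\operatorname{ess\,sup}|\mu^\star|<\bar\tau$.

**Assumption 2.** The field $\Phi$ is $C^3$ and tends to infinity as $|p|\to\infty$. Its only critical point is the source $p^\star$, and $Q:=\nabla^2\Phi(p^\star)$ is positive definite.

Assumption 2 includes every field of [1] with a $C^3$ radial profile. Write
$$z:=|p-p^\star|,\qquad V:=\Phi(p)-\Phi(p^\star),\qquad N:=|\nabla\Phi(p)|.$$
A nondecreasing function $\beta:[0,\infty)\to[1,\infty)$ is an *envelope* of $\Phi$ if, for some constant $B$ and all $p$,
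$$\|D^i\Phi(p)\|\le B\beta(z)\ \ (i=1,2,3),\qquad z\le B\beta(z)N,\qquad z\le B\beta(V). \tag{4}$$
By compactness, every field satisfying Assumption 2 has an envelope. The single choice $\beta(s)=\exp(s)$ covers all fields for which (4) holds with some polynomial.

We fix $\beta$ and $\bar\tau$ from now on. A *scenario* consists of $J,d,\rho,v,\Delta,\Phi$ and an initial state, subject to Assumptions 1 and 2. For $B>\max\{1,1/\bar\tau\}$, let $\mathcal C_B$ be the class of scenarios that satisfy (4) and
$$J,d,\rho,v(t)\in[1/B,B],\qquad |\dot v|\le B,\qquad |\mu^\star|\le\bar\tau-1/B,\qquad z(0)+|r(0)|\le B .$$
Every scenario whose field has envelope $\beta$ lies in $\mathcal C_B$ for all large $B$. The objective is $z\to0$ and $r\to0$, so that the vehicle circles the source with its sensor at the center.

## 4. Control Designs and Main Results

Both designs use the same inner law with different parameter schedules. The letters $C$ and $c$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $B,\beta,\bar\tau$. They do not depend on the design parameters $\delta,\kappa,K$ introduced below.

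### 4.1. Probe-and-Push Law

Write $\tau=-\bar\tau u$ with $u=\pm1$. The law has parameters $\delta,\kappa,h$, which are negative powers of two, and an offset $b\in\mathbb R$. Time is divided into cycles of length $T:=\kappa\delta$.

The cycle starting at $t_k$ opens with a *probe*: $u=+1$ for a time $2h$, then $u=-1$ for a time $2h$. With $y_i:=y(t_k+ih)$, compute
$$\hat g:=\frac{y_0-2y_1+2y_3-y_4}{h^2}. \tag{5}$$
The cycle is *accepted* if $|\hat g|\ge T^2$. In that case its *command* $u_k$ is defined by
$$\hat r:=\frac{y_4-y_0}{4h\,\hat g},\qquad u_k:=-\operatorname{sgn}\big(\hat r+\delta\operatorname{sgn}(\hat g-b)\big). \tag{6}$$
A rejected cycle keeps the previous command. The only exception is at the start: before the first accepted cycle, $u_k:=(-1)^i$ for $t_k\in[2^i-1,2^{i+1}-1)$. After the probe, $u=u_k$ until the cycle ends.

#### 4.1.1. Basic Estimates

On $\mathcal C_B$, equation (3) becomes
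$$\dot r=-\alpha r+u\,a(t),\qquad m\le a(t)\le M, \tag{7}$$
where $m:=B^{-3}$ and $M:=2B^2\bar\tau$. Under any admissible torque, $|r|\le\bar r:=\max\{B,MB^2\}$, and $\dot r,\omega,\dot\omega$ are bounded by $C$. Define
$$t_b:=2\bar r/m+1,\qquad t_c:=9t_b,\qquad R_1:=B+(\bar r+1)t_c,\qquad V_1:=BR_1\beta(R_1),$$
and let $\mathcal B$ be the disk $z\le B\beta(V_1+1)+\bar r+1$. Then $V\le V_1$ on $[0,t_c]$. Whenever $V\le V_1+1$, the sensor stays in $\mathcal B$ for the next unit of time.

On $\mathcal B$ we have $cz\le N\le Cz$ and $cz^2\le V\le Cz^2$. The lower bound on $V$ holds because a short gradient step lowers $\Phi$ by $cN^2$. Condition (4) also gives a constant $\lambda>0$ such that $\nabla^2\Phi\succeq\lambda I$ when $z\le c$.

Put $g:=\nabla\Phi(p)\cdot e$, $f:=\nabla\Phi(p)\cdot e^\perp$ and $H:=e^\top\nabla^2\Phi(p)e$. Then $|\dot H|\le C$ and
$$\dot V=rg+O(N\bar w),\qquad \dot g=rH+\omega f+O(\bar w),\qquad \dot f=-\omega g+O(|r|+\bar w). \tag{8}$$

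The law is used in two modes.

- *Coarse mode:* $\kappa=\delta$, $h=\delta^6$ and $b=0$. It is analyzed while $p\in\mathcal B$.
- *Fine mode:* $\kappa$ is fixed and $h=\kappa^3\delta$. It is analyzed while $|r|\le12M\delta$ and $z\le\delta$.

In both modes we require
$$\bar\eta\le h^4,\qquad \bar w\le h^2. \tag{9}$$
The quantity $\Lambda:=|r|+N+\delta$ is $O(1)$ in the coarse mode and $O(\delta)$ in the fine mode. Hence, in both,
$$h\le\kappa^2T,\qquad h\Lambda^2\le C\kappa\delta T^2,\qquad h\Lambda\le C\kappa T^2. \tag{10}$$

Lemmas 1–3 below apply to either mode, run with fixed $\kappa$ and $\delta$ smaller than a suitable constant.

Probes occupy at most a fraction $4\kappa^2$ of each cycle. Suppose that the command equals $\bar u$ and that $\bar ur\le m/(4\alpha)$ throughout $[t,t']$. Then (7) gives
$$\bar u\,\big(r(t')-r(t)\big)\ge\tfrac m2(t'-t)-Ch. \tag{11}$$

#### 4.1.2. Information in a Probe

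**Lemma 1.** *In a rejected cycle, $|g(t_k)|\le T^2/m$. In an accepted cycle, $\hat g=Ag(t_k)$ for some $A\in[m,3M]$, and the following hold.*

*(a) If $|r(t_k)|\ge4M\delta$, then $u_k=-\operatorname{sgn}r(t_k)$.*

*(b) If $\sigma:=\operatorname{sgn}(\hat g-b)$ satisfies $\sigma r(t_k)\ge-m\delta/2$, then $u_k=-\sigma$.*

*Proof.* Evaluate $\Lambda$ at $t_k$. Since $h\le\delta\le\Lambda$, we have $|r|+N+|\dot g|\le C\Lambda$ during the probe. By (7)–(9),
$$y_i=\Phi(p(t_k))+\int_{t_k}^{t_k+ih}rg\,{\rm d}t+O(h^3\Lambda),\qquad \frac{\rm d}{{\rm d}t}(rg)=uag+W+O(h^2\Lambda),$$
where $W:=r(-\alpha g+rH+\omega f)$. Both factors of $W$ are $O(\Lambda)$ and have bounded derivatives, so $|\dot W|\le C\Lambda$.

The numerator in (5) equals $(y_0-2y_1+y_2)-(y_2-2y_3+y_4)$. Apply (1) to the integral term in each bracket. The contributions of $W(t_k)$ cancel, leaving
$$\hat g=(a_++a_-)\,g(t_k)+O(h\Lambda),$$
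where $a_\pm\in[m,M]$ are weighted averages of $a$ over the two halves of the probe. By (10), the error is at most $T^2/4$ for small $\kappa$. This proves the assertions about $g(t_k)$ and $A$.

Next,
$$\frac{y_4-y_0}{4h}=r(t_k)g(t_k)+O\big(h|g(t_k)|+h\Lambda^2\big).$$
In an accepted cycle, dividing by $\hat g$ and using (10) gives $\hat r=r(t_k)/A+O(\kappa\delta)$. In case (a), $\hat r$ therefore has the sign of $r(t_k)$, and $|\hat r|>\delta$. In case (b), $\sigma\hat r>-\delta$. Both conclusions follow from (6). ∎

The disturbance can thus change the factor $A$, but not its sign. The remaining danger is that it keeps the sensor on a level curve, where $g=0$ and probes reveal nothing. The next lemma excludes this when the sensor moves slowly.

**Lemma 2.** *There are constants $r_1>0$ and $n_1\in\mathbb N$ such that, among any $n_1$ consecutive cycles during which $|r|\le r_1$, at least one is accepted.*

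*Proof.* We choose a small constant $\gamma$, then a small $r_1\le1/(2B)$, then a large integer $\nu$. Set $n_1:=4\nu+2$. When $|r|\le r_1$, the vehicle turns at rate $\omega\ge\omega_-:=1/(2B^2)$.

Suppose that all $n_1$ cycles are rejected. For $n_1T<1$ the command changes at most once among them, so $2\nu+1$ consecutive cycles share a command $\bar u$. Let $t'$ be the first of their starting times. By Lemma 1,
$$|g(t'+iT)|\le T^2/m,\qquad i=0,\dots,2\nu. \tag{12}$$

First suppose that $N(t')\ge\gamma$. For small $T$, we have $|f|\ge\gamma/2$ on $[t',t'+T]$. If $r_1$ is small relative to $\gamma$, then (8) shows that $\dot g$ has constant sign there, with $|\dot g|\ge\omega_-\gamma/4$. This contradicts (12) for small $T$.

Now suppose that $N(t')<\gamma$. Then $N\le2\gamma$ and $H\ge\lambda$ on $[t',t'+2\nu T]$. The function $F:=rH+\omega f$ satisfies
$$\dot g=F+O(T^2),\qquad \dot F=uaH+O(r_1+\gamma+T^2).$$
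For small $\gamma$ and $r_1$, it follows that $\bar u\dot F\ge m\lambda/2$ outside the probes. Inside them, $|\dot F|\le C$. Applying (1) to a primitive of $F$ gives
$$\bar u\,\big[g(t')-2g(t'+\nu T)+g(t'+2\nu T)\big]\ge\Big(\frac{m\lambda}{2}-C\kappa^2-CT\Big)\nu^2T^2\ge\frac{m\lambda}{4}\nu^2T^2 .$$
By (12), the left side is at most $4T^2/m$. This is a contradiction if $\nu^2>16/(m^2\lambda)$. ∎

#### 4.1.3. Regulation of the Sensor Speed

**Lemma 3.** *(i) Let $t_a$ be the start of a cycle. If that cycle is accepted, or if $|r(t_a)|\le r_1/2$, then*
$$|r(t)|\le\max\big\{|r(t_a)|-\tfrac m2(t-t_a),\,4M\delta\big\}+C\kappa\delta,\qquad t\ge t_a .$$

*(ii) Let $C_0:=26M/m+1$. Suppose that $|r|\le12M\delta$ on $[t-C_0\delta,t]$, and that $\operatorname{sgn}(\hat g-b)=\sigma$ in every accepted cycle starting in this interval. Then $\sigma r(t)\le-m\delta/4$.*

*Proof.* Let $\sigma=\pm1$ and $L\in\{4M\delta,-m\delta/2\}$, and let the cycle starting at $t_a$ be accepted. Suppose that $u_k=-\sigma$ in every accepted cycle with $t_k\in[t_a,t]$ and $\sigma r(t_k)\ge L$. We claim that
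$$\sigma r(t)\le\max\big\{\sigma r(t_a)-\tfrac m2(t-t_a),\,L\big\}+C\kappa\delta. \tag{13}$$

We may assume $\sigma r(t)>L$. If $\sigma r\ge L$ on all of $[t_a,t]$, the command is $-\sigma$ throughout, and (11) gives (13). Otherwise, let $t'$ be the last time before $t$ at which $\sigma r=L$. On $[t',t'+(n_1+1)T]$ we have $\sigma r=L+O(\kappa\delta)$, and in particular $|r|\le r_1$. If $t$ lies in this interval, (13) holds. If not, Lemma 2 provides an accepted cycle starting in it. From that cycle until $t$ the command is $-\sigma$, and (11) again gives (13).

For (i), apply (13) with $L=4M\delta$ and both signs, using Lemma 1(a). If we know only that $|r(t_a)|\le r_1/2$, Lemma 2 gives an accepted cycle within time $n_1T$. This delay changes the bound by $O(\kappa\delta)$.

For (ii), Lemma 2 gives an accepted cycle starting in $[t-C_0\delta,\,t-C_0\delta+\delta]$. By Lemma 1(b), (13) applies from that cycle with $L=-m\delta/2$. Hence
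$$\sigma r(t)\le\max\{12M\delta-13M\delta,\,-m\delta/2\}+C\kappa\delta\le-m\delta/4. \qquad∎$$

### 4.2. Global Design

In the coarse mode, the sensor moves downhill along the heading while the heading rotates. This is enough to descend any field satisfying Assumption 2.

**Proposition 1.** *For every $B$ and $\varrho>0$ there are $\delta^\star(B,\varrho)>0$ and $\varrho'>0$ with the following property. Run the coarse mode with $\delta\le\delta^\star$, subject to (9). Then every scenario in $\mathcal C_B$ satisfies $z+|r|\le\varrho$ for all $t\ge\delta^{-2}$. If $z(0)+|r(0)|\le\varrho'$, the same bound holds for all $t\ge0$.*

*Proof.* We first show that the sensor slows down. The initial command schedule has two consecutive intervals with opposite commands, each of length at least $t_b$, that end before $8t_b-1$. Suppose that no cycle is accepted by then. By (11), $r$ takes the sign of the command somewhere in each interval, so $r$ has a zero. Lemma 2 then gives an accepted cycle within $(n_1+1)T$ of this zero. In all cases, therefore, a cycle is accepted before $8t_b$. By Lemma 3(i),
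$$|r(t)|\le5M\delta\qquad\text{for }t\ge t_c-1,$$
as long as the sensor remains in $\mathcal B$.

Let $t\ge t_c$. If $g$ has no zero on $[t-C_0\delta,t]$, then Lemmas 1 and 3(ii) give $rg\le-m\delta|g|/4$ at time $t$. Otherwise $|g(t)|\le C\delta$. In both cases,
$$\dot V\le-\tfrac m4\delta|g|+C\delta^2. \tag{14}$$
For $t'\in[t,t+1]$ we have $g(t')=\nabla\Phi(p(t))\cdot e(t')+O(\delta)$ and $\omega_-\le\omega(t')\le C$. Using $\theta$ as the integration variable gives $\int_t^{t+1}|g|\ge cN(t)-C\delta$. Hence
$$V(t+1)\le V(t)-c\delta\sqrt{V(t)}+C\delta^2. \tag{15}$$

Choose $\vartheta\in(0,1/2]$ so that $V\le2\vartheta$ implies $z\le\varrho/2$. For small $\delta$, (15) shows that the sequence $V(t_c+i)$ drops by at least $c\delta\sqrt\vartheta/2$ whenever it is at least $\vartheta$. By (14), $V$ rises by at most $C\delta^2$ within any unit interval. Induction on $i$ gives
$$V(t)\le\max\{V(t_c),\vartheta\}+2C\delta^2,\qquad t\ge t_c. \tag{16}$$
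In particular $V\le V_1+1$, so the sensor never leaves $\mathcal B$. Moreover, $V\le2\vartheta$ after time $t_c+C/(\delta\sqrt\vartheta)$. For small $\delta$, this time is less than $\delta^{-2}$ and $5M\delta\le\varrho/2$. This proves the first assertion.

Finally, let $z(0)+|r(0)|\le\varrho'\le r_1/2$. Lemma 3(i) with $t_a=0$ gives $|r|\le\varrho'+C\delta$ for all $t$. Thus $z\le C(\varrho'+\delta)$ on $[0,t_c]$. For small $\varrho'$ and $\delta^\star$, we get $|r|\le\varrho/2$ for all $t$ and $V\le\vartheta$ on $[0,t_c]$. The second assertion now follows from (16). ∎

**Theorem 1.** *There is a two-valued sampled-data controller, depending only on $\beta$ and $\bar\tau$, with the following property. Suppose that Assumptions 1 and 2 hold, that $\Phi$ has envelope $\beta$, and that $\eta=w=0$. Then, from every initial state, $p(t)\to p^\star$ and $\omega(t)-v(t)/\rho\to0$.*

*Proof.* The controller runs consecutive stages, indexed by the integers $j>\max\{1,1/\bar\tau\}$. The starting time of stage $j$ is fixed by the earlier stages. By the a priori bound on $r$, there is $B_j\ge j$ such that every scenario of $\mathcal C_j$, restarted at that time, lies in $\mathcal C_{B_j}$. Choose $\delta_j$ below $\delta^\star(B_j,1/j)$ and below the finitely many numbers $\delta^\star(B,1/i)$ with integers $B,i\le j$. Stage $j$ restarts the coarse mode with $\delta=\delta_j$ and lasts for time $\delta_j^{-2}$.

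A given scenario lies in $\mathcal C_B$ for some integer $B$. By Proposition 1, each stage $j\ge B$ ends with $z+|r|\le1/j$. The scenario restarted there is again in $\mathcal C_B$. Fix $i$. For all large $j$, the number $1/j$ is below the value $\varrho'$ associated with $(B,1/i)$. The second assertion of Proposition 1 then gives $z+|r|\le1/i$ throughout stage $j+1$. Since $i$ is arbitrary, $z+|r|\to0$. ∎

**Remark 1.** The disturbance need not be smooth, slow or uncorrelated with the probes. It may also depend on the state and the control, provided that Assumption 1 holds along the solution. For $\Delta=0$ and $C^3$ radial profiles with envelope $\beta$, Theorem 1 replaces the local practical output-feedback guarantee of [1] with global exact convergence under bounded torque.

### 4.3. Semi-Global Design with Optimal Accuracy

With $b=0$, the law brings the sensor close to the minimum of $\Phi$ on its current line of motion. Near the source, the slow part of the task is to move this line sideways. We do so by sending the sensor out along the line and back while the heading turns, much as in parallel parking.

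At *level* $j$, use the fine mode with $\delta=2^{-j}$, and put $\ell:=K\delta^2$ for a large constant $K$. A *trial* with direction $\varsigma=\pm1$ and half-duration $s$ applies
$$b=\varsigma G\ \text{ for time }s,\qquad\text{then}\qquad b=0\ \text{ for time }s,\qquad G:=\ell/s .$$
A trial is *short* if $s=2^{-\lfloor j/3\rfloor}$ and *long* if $s=1$. In both cases $s$ is a multiple of $T$, and $\delta^{1/3}\le s\le1$. Hence
$$K\delta^2\le G\le K\delta^{5/3},\qquad \frac{G}{\delta s}\le K\delta^{1/3}. \tag{17}$$
The first direction is arbitrary. After each trial, the direction is kept if the reading of $y$ at its end is smaller than the reading at its start, and is reversed otherwise. The end reading is the first sample of the next probe, so it is available before the next command is computed.

#### 4.3.1. Effect of One Trial

Define
$$Z:=\sqrt{\frac{\det Q}{e^\top Qe}}\;(p-p^\star)\cdot e^\perp,\qquad g_0:=e^\top Q(p-p^\star)=g+O(z^2).$$
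The number $Z$ is the signed distance from the source to the line of motion, in the metric given by $Q$. Completing the square gives
$$(p-p^\star)^\top Q(p-p^\star)=Z^2+\frac{g_0^2}{e^\top Qe}. \tag{18}$$
The derivative of $(p-p^\star)\cdot e^\perp$ is $-\omega(p-p^\star)\cdot e+O(\bar w)$, and that of $e^\top Qe$ is $2\omega e^\top Qe^\perp$. Therefore
$$\dot Z=-\Gamma g_0+O(\bar w),\qquad \Gamma:=\frac{\omega\sqrt{\det Q}}{(e^\top Qe)^{3/2}}. \tag{19}$$
When $|r|\le r_1$, the coefficient $\Gamma$ lies between two positive constants $\Gamma_-$ and $\Gamma_+$.

**Proposition 2.** *There are constants $c_1,C_1,C_3>0$ such that the following holds for small $\kappa$, large $K$, and $\delta$ sufficiently small in terms of $K$. Suppose that (9) holds and that a trial starts with*
$$z\le\delta,\qquad |r|\le10M\delta,\qquad |g|\le4C_3\delta^2,\qquad |Z|\le17C_1\ell. \tag{20}$$
*Then $z\le CG$ and $|r|\le11M\delta$ throughout the trial. At its end,*
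$$z\le\delta/2,\qquad |r|\le5M\delta,\qquad |g|\le C_3\delta^2,\qquad \varsigma(Z_{\rm start}-Z_{\rm end})\in[c_1\ell,C_1\ell]. \tag{21}$$
*At both ends of the trial, $y=\Phi(p^\star)+Z^2/2+O(\delta^4)$.*

*Proof.* Choose a constant $c_*\le1/2$ such that, for small $\delta$, the bounds $z\le c_*\delta$ and $|r|\le12M\delta$ imply
$$H\ge\lambda,\qquad |\dot g-rH|\le c_2\delta,\qquad |\dot g|\le C_2\delta. \tag{22}$$
Here $c_2:=m\lambda/8$ and $C_2$ is a constant. By (18) and (20), the trial starts with $z\le C\ell<c_*\delta$. We work up to the first time at which $z=c_*\delta$ or $|r|=12M\delta$, and will see that no such time occurs. Lemma 3(i) gives both claimed bounds on $r$.

*Step 1: $g$ follows the offset.* Consider either half of the trial, starting at a time $t_0$. Let $I$ be the closed interval with endpoints $b/(3M)$ and $b/m$. Let $X$ be either of the two excesses $(g-\max I)_+$ and $(\min I-g)_+$.

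Suppose that $t\ge t_0+C_0\delta$ and $X(t)>C_0C_2\delta^2$. Then $g$ has been strictly on one side of $I$ throughout $[t-C_0\delta,t]$. Put $\sigma=1$ if it has been above $I$, and $\sigma=-1$ otherwise. Since $b/A\in I$ for every $A\in[m,3M]$, each accepted cycle in this interval has $\operatorname{sgn}(\hat g-b)=\sigma$. Lemma 3(ii) and (22) give $\dot X(t)\le-c_2\delta$. As $|\dot X|\le C_2\delta$ at all times, we obtain
$$X(t)\le\max\{X(t_0)-c_2\delta(t-t_0),\,0\}+C_3\delta^2,\qquad C_3:=C_0(C_2+c_2). \tag{23}$$

*Step 2: shape of the excursion.* Take $\varsigma=1$; the other case is symmetric. In the first half, the initial upper excess is at most $4C_3\delta^2$, and the initial lower excess is at most $G/(3M)+4C_3\delta^2$. By (23),
$$-5C_3\delta^2\le g\le G/m+5C_3\delta^2 .$$
By (17), for large $K$ and small $\delta$,
$$6C_3\delta^2\le G/(2M),\qquad 2G/m\le c_2\delta s/2 .$$
Hence any initial excess of at most $2G/m$ falls to at most $C_3\delta^2$ within time $s/2$. In particular, $g\ge G/(4M)$ during the last $s/2$ time units of the first half.

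The second half therefore starts with zero lower excess and with upper excess at most $G/m+5C_3\delta^2$. Applying (23) again shows that $|g|\le C_3\delta^2$ at the end, and that
$$-5C_3\delta^2\le g\le2G/m$$
throughout the trial.

*Step 3: displacement of the line.* By (19), $\dot Z=-\Gamma g+O(\delta^2)$. Step 2 gives
$$|Z(t)-Z_{\rm start}|\le\frac{4\Gamma_+}{m}\ell+C\delta^2,\qquad Z_{\rm start}-Z_{\rm end}\ge\frac{\Gamma_-}{8M}\ell-C\delta^2 .$$
For large $K$, this proves the last part of (21) with $c_1:=\Gamma_-/(16M)$ and $C_1:=5\Gamma_+/m$.

The upper bounds on $|g|$ and $|Z-Z_{\rm start}|$ hold up to the stopping time introduced above. With (18) they give $z\le CG\le CK\delta^{5/3}<c_*\delta$. Since also $|r|\le11M\delta$, the stopping time does not occur.

Finally, at both ends $|g_0|\le C\delta^2$ and $z\le C\ell$. Taylor's formula and (18) give $V=Z^2/2+O(\delta^4+K^3\delta^6)$. Taking $K^3\delta^2\le1$ and using $\bar\eta\le\delta^4$ proves the assertion about $y$. ∎

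#### 4.3.2. Contraction over One Level

**Proposition 3.** *Let $n_0:=1+\lceil13C_1/c_1\rceil$, and take the parameters as in Proposition 2, with $K$ sufficiently large. Suppose that (9) holds and that a level starts with (20) and $|Z|\le16C_1\ell$. Then Proposition 2 applies to every trial of that level, short or long. After any number $n\ge n_0$ of trials, the state satisfies the same starting conditions for the next level.*

*Proof.* Let $Z_i$ and $\varsigma_i$ be the initial value of $Z$ and the direction in trial $i=0,1,\dots$. We argue by induction, so that Proposition 2 applies to each trial considered.

Suppose that $|Z_i|\ge2C_1\ell$. By (21), $Z_{i+1}$ has the sign of $Z_i$, and
$$|Z_{i+1}^2-Z_i^2|\ge3c_1C_1K^2\delta^4 .$$
For large $K$, this dominates the $O(\delta^4)$ error in the readings. The reading therefore decreases exactly when $\varsigma_i=\operatorname{sgn}Z_i$. In either case, the reversal rule gives $\varsigma_{i+1}=\operatorname{sgn}Z_{i+1}$.

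Now let $i\ge1$. If $|Z_i|\ge3C_1\ell$, then $|Z_{i-1}|\ge2C_1\ell$. Trial $i$ then has the correct direction, and $|Z_{i+1}|\le|Z_i|-c_1\ell$. Otherwise $|Z_{i+1}|\le4C_1\ell$. Thus
$$|Z_1|\le17C_1\ell,\qquad |Z_{i+1}|\le\max\{|Z_i|-c_1\ell,\,4C_1\ell\}\quad(i\ge1).$$
Together with (21), this preserves (20) and gives $|Z_n|\le4C_1\ell$ for $n\ge n_0$. The next level replaces $\delta$ by $\delta/2$ and $\ell$ by $\ell/4$, so this bound and (21) are its starting conditions. ∎

#### 4.3.3. Accuracy and Settling Time

**Theorem 2.** *For every $B$ there are $t^\star,C^\star,c^\star>0$, depending only on $B,\beta,\bar\tau$, such that the following hold.*

*(i) Let $h_0,\bar\eta,\bar w\in[0,c^\star]$, not all zero. There is a two-valued sampled-data controller with spacing $h_0$, whose torque switches are also at least $h_0$ apart, such that*
$$|p(t)-p^\star|\le C^\star\big(h_0^2+\sqrt{\bar\eta}+\bar w\big),\qquad t\ge t^\star, \tag{24}$$
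*for every scenario in $\mathcal C_B$ and all $|\eta|\le\bar\eta$, $|w|\le\bar w$.*

*(ii) Let $\eta=w=0$, and let $\varepsilon:[0,\infty)\to(0,\infty)$ be any nonincreasing function. There is a two-valued sampled-data controller such that*
$$|p(t)-p^\star|+|r(t)|\le\varepsilon(t),\qquad t\ge t^\star,$$
*for every scenario in $\mathcal C_B$.*

*Proof.* Fix $\kappa$, then $K$, then $j_0$, so that Propositions 2 and 3 apply at all levels $j\ge j_0$. Choose $\varrho$ so small that $z+|r|\le\varrho$ implies the starting conditions of level $j_0$. Fix $\delta_c\le\delta^\star(B,\varrho)$.

Both controllers run the coarse mode with $\delta=\delta_c$ for time $\delta_c^{-2}$. They then pass through the levels $j_0,j_0+1,\dots$, performing $n_0$ short trials at each. All short trials together last at most
$$2n_0\sum_{j\ge0}2^{-\lfloor j/3\rfloor}=12n_0 .$$
Set $t^\star:=\delta_c^{-2}+12n_0$.

For (i), let $j_\star$ be the largest integer with
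$$h_\star:=\kappa^32^{-j_\star}\ge\max\{h_0,\bar\eta^{1/4},\bar w^{1/2}\}.$$
If $c^\star$ is small, then $j_\star\ge j_0$ and $h_\star\le\delta_c^6$. Hence (9) holds in the coarse mode and at every level up to $j_\star$. After the short trials of level $j_\star$, perform long trials at that level forever. All readings and switches occur at multiples of $h_\star\ge h_0$. The long trials begin by time $t^\star$, and during them Propositions 1–3 give $z\le CK4^{-j_\star}$. By the maximality of $j_\star$, this implies (24) with $C^\star=4CK\kappa^{-6}$.

For (ii), any trial at level $j$ satisfies
$$z+|r|\le E_j:=CK2^{-5j/3}+11M2^{-j}.$$
Choose $j_0<j_1<j_2<\cdots$ with $E_{j_i}\le\varepsilon(t^\star+2i)$ for $i\ge1$, and append one long trial to each level $j_i$ with $i\ge1$. There are infinitely many long trials, so the sampling instants tend to infinity. The $i$th long trial begins no later than $t^\star+2(i-1)$. For $t\in[t^\star+2(i-1),\,t^\star+2i]$, the level is therefore at least $j_i$, and $z+|r|\le E_{j_i}\le\varepsilon(t)$. ∎

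**Remark 2.** The torque disturbance and the speed variation enter Theorem 2 only through $B$, which bounds the margin from below. They affect the constants but contribute no term to (24). The drift term also covers two other imperfections, because the proofs describe the sensor position only through (3). A slowly translating field acts as a drift in the frame that moves with it. A sensor mounted a small distance $\rho_\parallel$ ahead of the lateral axis acts as the drift $\rho_\parallel\omega e^\perp$, and so adds $O(|\rho_\parallel|)$ to the error.

## 5. Fundamental Limits

We now show that the hypotheses on actuation and placement, and the bound (24), cannot be improved. The controller may know the vehicle and the field. In parts (i) and (ii) below, it may also know the state and the disturbance.

**Theorem 3.** *Fix $J,d,\rho,D>0$, a constant speed $v>0$, and a field satisfying Assumption 2.*

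*(i) Let $\bar\tau\le dv/\rho+D$, $\Delta\equiv-D$, $w=0$ and $r(0)>0$. Every torque with $|\tau|\le\bar\tau$ gives $\limsup_{t\to\infty}\exp(\alpha t)z(t)>0$. If $\bar\tau<dv/\rho+D$, then $\limsup_{t\to\infty}z(t)>0$.*

*(ii) Let $w=0$, and let the sensor be at $p=q+\rho e^\perp+\rho_\parallel e$. Every torque gives $\limsup_{t\to\infty}z(t)\ge|\rho_\parallel|$.*

*(iii) Let $h_0,\bar\eta,\bar w\in[0,1]$, and fix an initial state. Suppose that a sampled-data controller with spacing $h_0$ guarantees $z(t)\le E$ after some fixed time, for all $|\Delta|\le D$, $|\eta|\le\bar\eta$ and $|w|\le\bar w$. Then $E>0$ and*
$$E\ge c_0\big(h_0^2+\sqrt{\bar\eta}+\bar w\big),$$
*where $c_0>0$ depends only on the vehicle, the field and $D$.*

*Proof.* In this proof, constants depend only on the fixed data.

(i) Here $\mu^\star=dv/\rho+D\ge\bar\tau$. By (3), $r(t)\ge r(0)\exp(-\alpha t)$, and $\inf r>0$ if the inequality is strict. Since $\omega$ is bounded, there is $s_1>0$ such that the heading changes by at most $\pi/3$ over any interval of length $s_1$. Therefore
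$$z(t)+z(t+s_1)\ge|p(t+s_1)-p(t)|\ge\frac{s_1}{2}\min_{[t,t+s_1]}r ,$$
which proves both claims.

(ii) We have
$$\frac12\frac{\rm d}{{\rm d}t}|q-p^\star|^2=v\big[(p-p^\star)\cdot e-\rho_\parallel\big].$$
If $\limsup z<|\rho_\parallel|$, the right side eventually has one sign and is bounded away from zero. This is impossible, because $q$ is then bounded.

(iii) First apply the drift $w=\bar we^\perp$. For large $t$,
$$\frac12\frac{\rm d}{{\rm d}t}|q-p^\star|^2=(p-p^\star)\cdot(ve+\bar we^\perp)-\rho\bar w\le(v+1)E-\rho\bar w .$$
Since $|q-p^\star|^2\ge0$, we get $E\ge\rho\bar w/(v+1)$.

Next consider the nominal run with $\Delta=\eta=w=0$. Let $t_0$ be a sampling instant from which the guarantee applies. Construct a second run with the same torque and, from $t_0$ on, the disturbance
$$\Delta=J\ddot\zeta+d\dot\zeta,\qquad \zeta(t):=\frac{D(t-t_0)^2}{4J}.$$
The headings of the two runs differ by $\zeta$, and their centers differ by at most $v(t-t_0)\zeta$. Hence there is a constant $s_0>0$ such that, on $[t_0,t_0+s_0]$, we have $|\Delta|\le D$ and the distance between the two sensors lies in $[\rho\zeta/2,\,2\rho\zeta]$. The controller does apply the same torque in both runs until its next reading. This shows that $E>0$.

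Define $s$ by $\rho\zeta(t_0+s)=6E$, so that $s^2=24JE/(\rho D)$. We may assume $s\le s_0$ and $E\le1$, since otherwise $E$ exceeds a positive constant and the claim is immediate. On $[t_0,t_0+s]$ the second sensor stays within $13E$ of the source. At $t_0+s$ it is at least $2E$ away. To meet its guarantee, the controller must therefore distinguish the two runs before $t_0+s$.

It cannot do so if $s\le h_0$, because it takes no new reading. The field values in the two runs differ by at most $CE^2$. So it also cannot do so if $CE^2\le\bar\eta$, because noise can then make all readings agree. Hence $E\ge ch_0^2$ and $E\ge c\sqrt{\bar\eta}$. Averaging the three lower bounds completes the proof. ∎

**Remark 3.** For constant speed and $|\Delta|\le D$, Assumption 1 holds for all such disturbances exactly when $\bar\tau>dv/\rho+D$. By Theorems 2(ii) and 3(i), this inequality is necessary and sufficient for semi-global convergence at every prescribed rate in the absence of noise and drift. Measuring the full state would not lower the threshold. For the vehicle simulated in [1], with $d=0.12$, $v=0.8$ and $\rho=0.15$ in SI units, the threshold is $0.64+D$. The oscillatory torque used there has amplitude $30$ at zero filter output.

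## 6. Conclusion

Under Assumptions 1 and 2, with a known field envelope and no noise or drift, one lateral scalar sensor suffices to reject persistent torque disturbances and speed variations exactly. At constant speed, the required torque limit is the same as with full state information. When the sampling interval, noise and drift are small, the best guaranteed error has order $h_0^2+\sqrt{\bar\eta}+\bar w$, and it is reached semi-globally in a time that does not grow as these quantities vanish.

The results have three limitations. The global design comes with no convergence rate, while the fast design needs known bounds. The constants are conservative and deteriorate as the torque margin shrinks. The designs switch rapidly and have not been tested numerically or experimentally. Sharp constants and the effect of actuator lag remain open.
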